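# The Privacy–Bandwidth Law of Keyless Information Sharing in Cloud-based Multi-sensor Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $M$ identical sensors observes a finite-valued common process plus its own finite-valued private process in Gaussian noise. A cloud must estimate the common process. Nekouei, Skoglund and Johansson showed that a cloud receiving the sum of the measurements learns $O(1/M)$ nats about each private process. We determine, up to constant factors in the exponent, how private a scheme based on summation can be. The sensors encode one time step at a time into $d$ uses of a Gaussian adder channel, under a total power constraint. They share no key, do not interact, and do not collude with the cloud.

For large $M$, we construct a scheme in which the error probability and the information revealed about all measurements, beyond the common process, are both at most $\exp(-c\min\{M,d\log M\})$. No scheme that beats blind guessing by a fixed margin reveals less than $\exp(-C\min\{M,d\log M\})$. The same lower bound holds for the maximum of the error probability and the per-sensor privacy losses, provided that a change of the private process can imitate a change of the common process. Under that condition, separate links achieve only $\Theta(\log M/M)$. Finally, every exponent below the centralized Chernoff exponent is attained, for both error and leakage, with $O(M/\log M)$ channel uses in total.

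## I. Introduction

### A. Motivation

A sensor that reports on a public event also reports, unintentionally, on its own surroundings. A trusted fusion center could collect all measurements and release only its decision. When estimation is delegated to an untrusted cloud, protection has to come from the way the sensors share their data.

Nekouei, Skoglund and Johansson [1] compared two sharing rules. If the sensors send local estimates separately, the privacy loss of a sensor tends to a constant. If the cloud receives only the sum of the measurements, the loss is $O(1/M)$.

These results concern two fixed rules and leave the design question open. A plain sum hides each sensor among the others, but it still discloses an aggregate of the private processes. Can an adder channel imitate a trusted fusion center instead, and how much bandwidth does that take?

### B. Contributions

We use the model of [1] with identical sensors and Gaussian noise. We optimize over all randomized encoders that act on a single time step and share no randomness. The only adversary is the cloud, and $M$ is large.

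1. **Achievability.** With $d$ channel uses and bounded average power, error and leakage can both be made at most $\exp(-c\min\{M,d\log M\})$. The leakage counts everything the cloud learns about all the measurements beyond the common process. In particular, any prescribed power of $1/M$ needs only a constant number of channel uses for the whole network.
2. **Converse.** This exponent is optimal up to a constant factor. It remains optimal for the weaker per-sensor metric of [1], taken together with the error probability, when the model is *confounded* (Section II). If the model is not confounded, one channel use gives perfect privacy of the private processes.
3. **Centralized accuracy.** Every exponent below the Chernoff exponent of a cloud that sees all measurements is attained, for both error and leakage, with $O(1/\log M)$ channel uses per sensor.

As a baseline, we show that in a confounded model separate links achieve only $\Theta(\log M/M)$, whatever their bandwidth.

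The construction rests on ternary noise whose Fourier coefficient rotates with the average of the sensors' inputs. The entropy of this noise is periodic in the angle of rotation. One sensor randomizes the angle and transmits a short table protected by wiretap codes. The noise destroys every entry of the table that the cloud should not read.

### C. Related Work

Privacy-aware estimation by a trusted estimator was studied in [2]. For an untrusted receiver of sums, per-user bounds of order $1/M$ appear in [1], [3] and [4]. Zhan [3] also adds local Gaussian noise, which gives order $1/M^2$ at fixed accuracy. Type-based multiple access attains centralized detection exponents [5], but it discloses the empirical distribution of the data.

Kurri *et al.* [6] studied secure hypothesis testing over separate links. They proved an impossibility result without shared keys, and gave schemes with keys and polynomial communication. Our baseline uses the tensorization of Hellinger distance, as their impossibility proof does.

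The closest work is on additive randomized encodings. Halevi *et al.* [7] introduced them and used Fourier analysis to prove limits on perfect security. Bitansky *et al.* [8] proved that every finite function has a statistically secure additive encoding. Thus it is already known that a noiseless group adder with enough bandwidth can reveal essentially only a decision. Our contribution is the bandwidth law. It consists of an encoding whose length is logarithmic in the inverse leakage and does not grow with $M$, its realization on a noisy power-limited channel, and a matching converse.

Several ingredients are classical. They are the randomly shifted table of [9], coset coding for the wiretap channel [10], the leftover hash lemma [11], and dithers designed through their characteristic functions [12]. Lemma 2 is a special case of the monotonicity of entropy in the elementary symmetric polynomials [13], and we include a direct proof.

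Section II gives the model and Section III the results. Section IV illustrates the noise numerically, and Section V concludes. The proofs are in the appendices.

## II. System Model

The processes in [1] are i.i.d. in time, so we fix one time step and omit its index. Sensor $i\in\{1,\dots,M\}$ measures
$$Z^i=Y+X^i+N^i .$$
The common process $Y$ has finite support $\mathcal Y\subset\mathbb R$, with $|\mathcal Y|=n\ge2$. The private local processes $X^i$ are i.i.d. with finite support $\mathcal X\subset\mathbb R$. The noises $N^i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent. We write $P_y$ for the law of $Z^i$ given $Y=y$.

The model is **confounded** if
$$y+x=y'+x'\quad\text{for some } y\ne y'\text{ in }\mathcal Y\text{ and } x,x'\in\mathcal X. \tag{1}$$
The numerical example of [1], with $\mathcal X=\mathcal Y=\{0,\frac12\}$, is confounded.

*1) Estimation Problem:* Sensor $i$ forms a signal $T^i$ from $Z^i$ and its own independent randomness. The encoders may differ between sensors and are known to the cloud.

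In a **local scheme**, the alphabets are arbitrary and the cloud receives $S=(T^1,\dots,T^M)$. In a **global scheme with bandwidth $d$**, we have $T^i\in\mathbb R^d$ and
$$S=\sum_{i=1}^M T^i+N^{\rm c},\qquad \sum_{i=1}^M\mathsf E|T^i|^2\le Md\bar P. \tag{2}$$
Here $N^{\rm c}\sim\mathcal N(0,\sigma_{\rm c}^2I_d)$ is independent noise, and $\bar P,\sigma_{\rm c}>0$ are fixed. The global scheme of [1] has $d=1$ and $T^i=Z^i$. In either case the cloud outputs $\hat Y=\hat Y(S)$, and $P_{\rm e}=\Pr(\hat Y\ne Y)$.

*2) Privacy Metric:* As in [1], the privacy level of sensor $i$ is $\mathsf H[X^i|S]$. Its privacy loss is
$$\ell_i=\mathsf H[X^i]-\mathsf H[X^i|S].$$
Silence is perfectly private, so we judge a scheme by
$$\varepsilon=\max\{P_{\rm e},\ell_1,\dots,\ell_M\}.$$
Let $\varepsilon_{\rm L}(M)$ and $\varepsilon_{\rm G}(M,d)$ be the infima of $\varepsilon$ over local and global schemes.

We also use the **total leakage**
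$$\Lambda=\mathsf I[Z^1,\dots,Z^M;S\,|\,Y].$$
Since the local processes are independent of $Y$, data processing gives
$$\ell_i\le \mathsf I[X^1,\dots,X^M;S\,|\,Y]\le\Lambda. \tag{3}$$

Logarithms are natural. Positive constants $c,C$ may change from line to line, but never depend on $M$ or $d$. For laws $P,Q$, we write $\mathsf{TV}(P,Q)=\frac12\|P-Q\|_1$ and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Their affinity is $\mathsf A(P,Q)=\int\sqrt{PQ}=1-h^2/2$, and $\mathsf D$ is the Kullback–Leibler divergence. For a scalar $\tau$, $\|\tau\|$ is its distance to the nearest integer.

## III. Privacy Analysis of the Local and Global Schemes

### A. Privacy Level of Local Schemes

Let $\Pi_y$ be the law of $S$ given $Y=y$, and let $\Pi^i_{x,y}$ be its law given $X^i=x$ and $Y=y$. The first lemma applies to both kinds of scheme.

**Lemma 1.** *For every scheme, all $i,x,y$ and all $y'\neq y$,*
$$h(\Pi^i_{x,y},\Pi_y)\le C\sqrt\varepsilon,\qquad \mathsf A(\Pi_y,\Pi_{y'})\le C\sqrt{P_{\rm e}},\qquad P_{\rm e}\ge e^{-CM}.$$

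*Proof:* See Appendix A. ∎

The first bound says that an accurate and private scheme stays private when $Y$ is disclosed. It leads to the following baseline.

**Theorem 1.**

*(a) If the model is confounded, then $\varepsilon_{\rm L}(M)=\Theta(\log M/M)$.*

*(b) Otherwise, there are a local scheme and a global scheme with $d=1$ in which $S$ is independent of $(X^1,\dots,X^M)$ and $P_{\rm e}\le e^{-cM}$ for large $M$.*

*Proof:* See Appendix B. ∎

So randomized local schemes already come within a logarithmic factor of the $O(1/M)$ bound for the plain sum. The main advantage of summation appears only with coding.

### B. Privacy Level of Global Schemes

For $\rho\in(0,\frac12)$ and a phase $\tau\in\mathbb R/3\mathbb Z$, define a law on $\mathbb F_3=\{0,1,2\}$ by
$$p_\tau(u)=\frac13\Big(1-2\rho\cos\frac{2\pi(u-\tau)}3\Big). \tag{4}$$
Let $H(\tau)$ be its entropy.

**Lemma 2.** *$H(\tau)$ depends only on $\|\tau\|$, and is strictly increasing in $\|\tau\|\in[0,\frac12]$.*

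*Proof:* See Appendix C. ∎

The channel adds real numbers, so an integer sum could reveal more than its residue modulo 3. The next lemma produces the noise (4) without any such extra disclosure.

**Lemma 3.** *There exist $\rho\in(0,\frac12)$ and laws $g$, $q_J$ ($J\in\mathbb R/3\mathbb Z$) and $\mu_{M,b}$ ($M\ge1$, $b\in[0,1]$) on $\mathbb Z$ with the following properties.*

*(a) The law $g$ gives mass $1/3$ to each residue class modulo 3. The second moments of $g$ and $q_J$ are at most $C$, and that of $\mu_{M,b}$ is at most $C/M$.*

*(b) If $t=\frac1M\sum_i b_i$, then for all $v\in\mathbb Z$,*
$$(q_J*\mu_{M,b_1}*\dots*\mu_{M,b_M})(v)=3g(v)\,p_{J+t/2}(v\bmod 3). \tag{5}$$

*Proof:* See Appendix D. ∎

By (5), the residue of the sum has law $p_{J+t/2}$. Given the residue, the law of the sum depends on neither $J$ nor the inputs. We fix this $\rho$ from now on.

The third ingredient is a code that can be read near phase zero and is destroyed away from it.

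**Lemma 4.** *Fix $w\in(0,\frac14]$. There are $\beta,c>0$ such that, for all large $k$, there exist a randomized encoder $\mathbb F_3^n\to\mathbb F_3^k$ and a decoder with the following properties. For any message and any $\tau$, let $V=A+E$, where $A$ is the codeword and $E$ is independent of $A$ with i.i.d. entries of law $p_\tau$.*

*(a) With probability at least $1-e^{-ck}$, the following holds for every $V'$ within Hamming distance $\beta k$ of $V$. On input $V'$, the decoder returns either the correct message or an erasure. It returns the message if $\|\tau\|\le w$, and an erasure if $\|\tau\|\ge2w$.*

*(b) If $\|\tau\|\ge2w$, the law of $V$ is within $e^{-ck}$ of uniform in total variation.*

*Proof:* See Appendix E. ∎

Together, these lemmas let the channel reveal which of several separated regions contains an average, and almost nothing else.

**Theorem 2.** *Let $\mathcal K_y$, $y\in\mathcal Y$, be disjoint nonempty compact subsets of $[0,1]^r$. There are $c>0$ and $M_0$, depending only on these sets, $\bar P$ and $\sigma_{\rm c}$, for which the following holds. For all $M\ge M_0$ and $d\ge1$, there exist encoders with inputs $b^i\in[0,1]^r$, a decoder, and laws $Q_y$ on $\mathbb R^d$ such that:*

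*(a) For all inputs, the power constraint in (2) holds, and the law $P_S$ of $S$ depends only on $t=\frac1M\sum_ib^i$.*

*(b) Whenever $t\in\mathcal K_y$,*
$$\Pr(\hat Y\ne y)\le M^{-cd},\qquad \mathsf{TV}(P_S,Q_y)\le M^{-cd}.$$

*Proof:* See Appendix F. ∎

In this scheme, sensor 1 draws a uniform phase $J$. The total phase $\tau=J+t/2$ is then uniform whatever $t$ is. For each point $a$ of a fixed grid, sensor 1 encodes the decision that would be correct if $\tau$ were near $a$. By Lemma 4, only the entries near the actual $\tau$ survive, and all of them contain the same decision. The guarantee holds for every input with $t\in\mathcal K_y$, with no statistical assumption.

The next lemma bounds what any global scheme can achieve.

**Lemma 5.** *Let $M$ be large and $1\le d\le M$.*

*(a) In a confounded model, every global scheme has $\varepsilon\ge M^{-Cd}$.*

*(b) Fix $\delta>0$. In any model, every global scheme with*
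$$P_{\rm e}\le1-\max_y\Pr(Y=y)-\delta \tag{6}$$
*has $\Lambda\ge M^{-Cd}$. It also has $\Lambda\ge e^{-CM}$, and this bound holds for all $d$. The required size of $M$ depends on $\delta$.*

*Proof:* See Appendix G. ∎

Condition (6) asks only that the cloud beat blind guessing by a fixed margin. We can now state the main result.

**Theorem 3.** *There are $c,C>0$ such that the following holds for all large $M$ and all $d\ge1$, with $m=\min\{M,d\log M\}$.*

*(a) Some global scheme has $P_{\rm e}\le e^{-cm}$ and $\Lambda\le e^{-cm}$.*

*(b) For fixed $\delta>0$ and $M\ge M_0(\delta)$, every global scheme satisfying (6) has $\Lambda\ge e^{-Cm}$.*

*(c) If the model is confounded, then*
$$e^{-C\min\{M,\,d\log M\}}\le\varepsilon_{\rm G}(M,d)\le e^{-c\min\{M,\,d\log M\}}.$$

*Proof:* See Appendix H. ∎

For fixed $d$ in a confounded model, the optimum is $M^{-\Theta(d)}$. Polynomial decay is therefore unavoidable at fixed bandwidth, but its degree grows linearly with the bandwidth. Theorem 1(b) shows that condition (1) cannot be dropped from part (c).

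When $d\log M$ is much larger than $M$, the exponent can be found exactly. Let
$$E^\star=\min_{y\ne y'}\ \max_{0\le\alpha\le1}\Big(-\log\int P_y^\alpha P_{y'}^{1-\alpha}\Big).$$
By Chernoff's theorem [14], applied to the minimizing pair, even a cloud that sees all measurements has $P_{\rm e}\ge e^{-M(E^\star+o(1))}$.

**Theorem 4.** *For every $0<E<E^\star$ there is a constant $C_E$ such that, for large $M$ and $d\ge C_EM/\log M$, some global scheme has*
$$P_{\rm e}\le e^{-EM},\qquad\Lambda\le e^{-EM}.$$
*Consequently, for any sequence of bandwidths $d_M$,*
$$-\frac1M\log\varepsilon_{\rm G}(M,d_M)\longrightarrow
\begin{cases}E^\star,& \text{if } d_M\log M/M\to\infty,\\ 0,&\text{if } d_M\log M/M\to0\text{ and (1) holds.}\end{cases}$$

*Proof:* See Appendix H. ∎

Thus a vanishing number of channel uses per sensor gives the error exponent of a trusted fusion center, with total leakage decaying at least at that exponential rate.

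In these schemes, sensor 1 uses power $O(\sqrt M)$ per channel use and every other sensor uses $O(1/\sqrt M)$. If the role of sensor 1 rotates between time steps, each sensor's long-run average power is at most $\bar P$.

## IV. Numerical Results

The table evaluates (4) at the limiting value $\rho=\frac12$, where the effect is easiest to see.

| $\tau$ | $p_\tau$ | $H(\tau)$ in nats | $\sum_up_\tau(u)^2$ |
|---|---|---|---|
| $0$ | $(0,\ 0.500,\ 0.500)$ | $0.693$ | $0.5$ |
| $1/4$ | $(0.045,\ 0.333,\ 0.622)$ | $0.800$ | $0.5$ |
| $1/2$ | $(0.167,\ 0.167,\ 0.667)$ | $0.868$ | $0.5$ |

The Euclidean norm of the noise law is constant, because only the argument of its Fourier coefficient changes. The Shannon entropy still varies, and the code of Lemma 4 uses this gap. Lemma 3 requires a smaller $\rho$. We have not optimized the constants and make no claim about performance at moderate $M$.

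## V. Conclusions and Future Work

For large networks of identical sensors with Gaussian noise, the least total leakage of a global scheme that beats blind guessing by a fixed margin is $\exp(-\Theta(\min\{M,d\log M\}))$. In confounded models, the same law governs the maximum of the error probability and the privacy losses of [1].

The constant multiplying $d\log M$ remains open. So do the effects of coding across time steps, of collusion between sensors and the cloud, and of imperfectly known channel gains.

## Appendix A: Proof of Lemma 1

We use the standard bounds $h^2\le2\mathsf{TV}$, $h^2\le\mathsf D$ and $\mathsf{TV}\le h$. Consider the four laws
$$P_{X^i,S,Y},\qquad P_{X^i,S,\hat Y},\qquad P_{X^i}\otimes P_{S,\hat Y},\qquad P_{X^i}\otimes P_{S,Y}.$$
The squared Hellinger distances between consecutive laws are at most $2P_{\rm e}$, $\ell_i$ and $2P_{\rm e}$. The first and last are therefore at distance at most $4\sqrt\varepsilon$. Since $X^i$ and $Y$ are independent, this says
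$$\sum_{x,y}\Pr(X^i=x)\Pr(Y=y)\,h^2(\Pi^i_{x,y},\Pi_y)\le16\varepsilon,$$
which gives the first bound.

Splitting the affinity over $\{\hat Y\neq y\}$ and its complement, and applying Cauchy–Schwarz, gives
$$\mathsf A(\Pi_y,\Pi_{y'})\le\Pi_y(\hat Y\ne y)^{1/2}+\Pi_{y'}(\hat Y=y)^{1/2}\le C\sqrt{P_{\rm e}}.$$
By data processing, $\mathsf A(\Pi_y,\Pi_{y'})\ge\mathsf A(P_y,P_{y'})^M$. Since $\mathsf A(P_y,P_{y'})>0$, the last bound follows.

## Appendix B: Proof of Theorem 1

*(a)* Take $x,y,x',y'$ as in (1). The law of $T^i$ is the same given $(X^i,Y)=(x,y)$ as given $(x',y')$. By Lemma 1, data processing and the triangle inequality, the laws of $T^i$ given $Y=y$ and given $Y=y'$ have affinity at least $1-C_0\varepsilon$. The signals are independent given $Y$, so for $\varepsilon\le1/(2C_0)$,
$$e^{-2C_0\varepsilon M}\le(1-C_0\varepsilon)^M\le\mathsf A(\Pi_y,\Pi_{y'})\le C\sqrt\varepsilon .$$
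For large $M$, this is impossible when $\varepsilon\le\log M/(8C_0M)$.

For the upper bound, each sensor sends $\mathbf 1\{Z^i\le0\}$ with probability $q=K\log M/M$, and an erasure otherwise. Then
$$\ell_i\le\mathsf I[X^i;S|Y]=\mathsf I[X^i;T^i|Y]\le q\log2 .$$
The probability $\Pr(Z^i\le0\,|\,Y=y)$ is strictly decreasing in $y$. The Bhattacharyya bound therefore gives $P_{\rm e}\le n^2(1-cq)^M$ for the MAP estimator. This is at most $1/M$ for a large constant $K$.

*(b)* If (1) fails, the points $y+x$ are all distinct. Gaussian densities with these means and variance $\sigma^2$ are linearly independent in $L^1$. Hence some bounded function $u$ satisfies $\mathsf E[u(Z^i)|X^i=x,Y=y]=y$ for all $x,y$.

Choose $\alpha>0$ with $|\alpha u|\le1$. Let $T^i\in\{\pm\sqrt{\bar P}\}$ have conditional mean $\alpha\sqrt{\bar P}\,u(Z^i)$. Its law given $(X^i,Y)$ depends only on $Y$, so the signals are jointly independent of the local processes. Their average concentrates exponentially around $\alpha\sqrt{\bar P}\,Y$, with or without the extra term $N^{\rm c}/M$.

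## Appendix C: Proof of Lemma 2

The identities $p_{\tau+1}(u)=p_\tau(u-1)$ and $p_{-\tau}(u)=p_\tau(-u)$ prove the first claim.

Let $0<\tau<\frac12$, write $p=p_\tau$, and use primes for derivatives in $\tau$. From (4),
$$p(0)<p(1)<p(2),\qquad p'(0)>0,\quad p'(1)<0,\quad p'(2)>0.$$
Both $\sum_u p(u)=1$ and $\sum_up(u)^2=(1+2\rho^2)/3$ are constant in $\tau$. Differentiating them shows that $\alpha=p'(0)/|p'(1)|$ lies in $(0,1)$ and that $p(1)=\alpha p(0)+(1-\alpha)p(2)$. Strict concavity of the logarithm now gives
$$H'(\tau)=|p'(1)|\big(\log p(1)-\alpha\log p(0)-(1-\alpha)\log p(2)\big)>0 .$$

## Appendix D: Proof of Lemma 3

For a summable sequence $f$, write $\hat f(\xi)=\sum_vf(v)e^{\mathrm i\xi v}$. For $j\in\{-1,0,1\}$, let $I_j$ be the arc $2\pi j/3+[-\pi/6,\pi/6]$ modulo $2\pi$.

**The laws $\mu_{M,b}$.** Choose a smooth, real, odd, $2\pi$-periodic function $s$ that equals $j\pi/3$ on $I_j$. Define $\lambda$ by $\hat\lambda=\mathrm is$. Then $\lambda$ is real and odd, and it decays faster than every power. Hence
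$$\psi(\xi)=\sum_v|\lambda(v)|(\cos\xi v-1)$$
is smooth.

Let $\mu_{M,b}$ be the compound Poisson law whose jumps of size $v$ have intensity $(|\lambda(v)|+b\lambda(v))/M\ge0$. Its second moment is at most $C/M$, and its transform is $\exp((\psi+\mathrm ibs)/M)$. Therefore $\nu_t=\mu_{M,b_1}*\dots*\mu_{M,b_M}$ satisfies
$$\hat\nu_t=\exp(\psi+\mathrm its).$$

**The laws $q_J$.** With $\operatorname{sinc}x=\sin x/x$, let $f$ be the law on $\mathbb Z$ proportional to
$$\operatorname{sinc}^4\frac{\pi v}{24}+\operatorname{sinc}^4\frac{\pi(v-1)}{24}.$$
By Poisson summation, $\hat f$ vanishes outside $I_0$. The two sines are periodic and have no common zero, so
$$c(1+|v|)^{-4}\le f(v)\le C(1+|v|)^{-4}.$$

Define a complex sequence $\kappa$ by $\hat\kappa(\xi)=\exp(\psi(\xi)-\psi(\xi+2\pi/3))$. It decays faster than every power. Thus
$$|(f*\kappa)(v)|\le Cf(v)\sum_u|\kappa(u)|(1+|u|)^4\le C'f(v).$$
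Choose $\rho\in(0,\frac12)$ with $2\rho C'\le1$, and put
$$F_J(v)=e^{2\pi\mathrm i(J-v)/3}(f*\kappa)(v),\qquad q_J=f-2\rho\operatorname{Re}F_J .$$
Then $0\le q_J\le2f$. Moreover,
$$\hat F_J(\xi)=e^{2\pi\mathrm iJ/3}\,\hat f(\xi-2\pi/3)\,e^{\psi(\xi-2\pi/3)-\psi(\xi)}$$
vanishes outside $I_1$. In particular $\hat F_J(0)=0$. So $q_J$ is a probability law, with second moment bounded uniformly in $J$.

**The convolution.** Let $g=f*\nu_0$. It has a finite second moment. Since $\hat g(\pm2\pi/3)=0$, it gives mass $1/3$ to each residue class.

Because $s=0$ on $I_0$, we have $f*\nu_t=g$. Because $s=\pi/3$ on $I_1$,
$$\hat F_J(\xi)\hat\nu_t(\xi)=e^{2\pi\mathrm i(J+t/2)/3}\,\hat g(\xi-2\pi/3).$$
Hence $(F_J*\nu_t)(v)=e^{2\pi\mathrm i(J+t/2-v)/3}g(v)$. Taking real parts and using the definition of $q_J$ proves (5).

## Appendix E: Proof of Lemma 4

**Parameters.** Put $H_0=H(w)$ and $\gamma=(H(2w)-H_0)/6$. By Lemma 2, $\gamma>0$. Choose $\beta>0$ so small that:

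- Hamming balls of radius $\beta k$ in $\mathbb F_3^k$ have at most $e^{\gamma k}$ points;
- laws on $\mathbb F_3$ within total variation $2\beta$ have entropies within $\gamma$.

Let $\mathcal D$ be the set of words whose empirical entropy is at most $H_0+\gamma$. There are at most $(k+1)^3$ types. A type of entropy $H$ has between $(k+1)^{-3}e^{kH}$ and $e^{kH}$ words [14]. In particular, $|\mathcal D|\le(k+1)^3e^{k(H_0+\gamma)}$.

**Choice of the code.** Let $k_1=\lceil k(H_0+3\gamma)/\log3\rceil$. Draw independent uniform matrices $G\in\mathbb F_3^{k_1\times k}$ and $G'\in\mathbb F_3^{n\times k}$.

Call a word $z$ *bad* if there are a word $z''$ within distance $\beta k$ of $z$ and a word $z'\in\mathcal D\setminus\{z''\}$ with $Gz'=Gz''$. A fixed word is bad with probability at most
$$e^{\gamma k}|\mathcal D|3^{-k_1}\le(k+1)^3e^{-\gamma k}.$$

Let $U$ be uniform on a type class $\mathcal T$. By the leftover hash lemma [11], the expected total variation distance of $(GU,G'U)$ from uniform is at most $(3^{k_1+n}/|\mathcal T|)^{1/2}$. If the type has entropy at least $H_0+5\gamma$, this is at most $C(k+1)^{3/2}e^{-\gamma k}$.

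Summing these expectations over the types, we can fix $G,G'$ such that, with $\eta=C(k+1)^6e^{-\gamma k}$:

1. In every type class, the fraction of bad words is at most $\eta$.
2. For every type class of entropy at least $H_0+5\gamma$, the law of $(GU,G'U)$ is within $\eta$ of uniform.

Since $H_0+5\gamma<\log3$, such a class exists for large $k$. Property 2 then forces the linear map $(G,G')$ to be onto.

The encoder chooses $A$ uniformly among the words for which $GA=0$ and $G'A$ is the message. Given $V'$, the decoder looks for $z'\in\mathcal D$ with $Gz'=GV'$. It returns $G'(V'-z')$ if it finds one, and an erasure otherwise.

**Proof of (a).** Given its type, $E$ is uniform on its type class. By property 1 and Hoeffding's inequality, with probability at least $1-e^{-ck}$ the word $E$ is not bad and its type is within $\beta$ of $p_\tau$. This bound is uniform in $\tau$.

On this event, put $z''=V'-A$. It is within distance $\beta k$ of $E$, so its empirical entropy is within $\gamma$ of $H(\tau)$. Also $GV'=Gz''$. As $E$ is not bad, the decoder returns the message if $z''\in\mathcal D$ and an erasure otherwise. By Lemma 2, the first case occurs when $\|\tau\|\le w$ and the second when $\|\tau\|\ge2w$.

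**Proof of (b).** If $\|\tau\|\ge2w$, the type of $E$ has entropy at least $H_0+5\gamma$, except with exponentially small probability. By property 2, $(GE,G'E)$ is exponentially close to uniform. So is its translate $(GV,G'V)$. Given $(GV,G'V)$, the word $V$ is uniform on the corresponding coset of the kernel of $(G,G')$. This proves (b).

## Appendix F: Proof of Theorem 2

**Parameters.** Let $\Delta\in(0,1]$ be the least $\ell^\infty$ distance between two of the sets $\mathcal K_y$. Put
$$L=\lceil4/\Delta\rceil,\qquad w=\frac1{2L},\qquad R=rL^r.$$
Take $\beta$ from Lemma 4. Let $B\ge6$ be a constant multiple of 3, to be chosen below, and set
$$D=\Big\lfloor\frac{\log M}{4\log B}\Big\rfloor,\qquad k=\Big\lfloor\frac{dD}{R}\Big\rfloor .$$
For $M\ge M_0$ and every $d\ge1$, we have $k\ge cd\log M$.

A *cell* is a point $a\in\{0,\frac1L,\dots,\frac{L-1}L\}^r$. It has $r$ *blocks* $(a,j)$, each consisting of $k$ *slots*. Distribute these $Rk$ slots among the $d$ channel uses, at positions $1,\dots,D$ in each. Unused positions carry zero.

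**Encoding.** Sensor 1 draws $J$ uniformly from $(\mathbb R/3\mathbb Z)^r$. It gives cell $a$ the label $y$ if some $t'\in\mathcal K_y$ satisfies
$$\|J_j+t'_j/2-a_j\|<2w\quad\text{for all }j. \tag{7}$$
If there is no such $y$, it uses a fixed default label. The label is well defined. Indeed, two points $t',t''\in[0,1]^r$ satisfying (7) obey
$$|t'_j-t''_j|=2\|(t'_j-t''_j)/2\|<8w\le\Delta\quad\text{for all }j.$$

Identify $\mathcal Y$ with a subset of $\mathbb F_3^n$. Independently for each cell, sensor 1 splits the label into $r$ shares, uniform subject to summing to the label. It encodes share $j$ by Lemma 4, with fresh randomness, and assigns the codeword to block $(a,j)$.

In each slot of block $(a,j)$, every sensor $i$ draws an independent integer from $\mu_{M,b^i_j}$. Sensor 1 adds to its own integer an independent draw from $q_{J_j-a_j+A}$, where $A$ is the codeword symbol of that slot. In each channel use, a sensor whose integers are $U_1,\dots,U_D$ transmits $\sum_{l=1}^DB^lU_l$.

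By Lemma 3(a) and Minkowski's inequality, the total power per channel use is at most $CB^{2D}\le C\sqrt M$. This is at most $M\bar P$ for large $M$.

**The received signal.** Put $\tau=J+t/2$. It is uniform on $(\mathbb R/3\mathbb Z)^r$ for every $t$.

Condition on $J$ and the codewords. The sums $W$ of the integers in the different slots are then independent. By (5) and the identity $p_{\theta+A}(u)=p_\theta(u-A)$, the residues in block $(a,j)$ form the word
$$V_{a,j}=A_{a,j}+E_{a,j},\qquad E_{a,j}\text{ i.i.d. with law }p_{\tau_j-a_j}. \tag{8}$$
Given its residue, each $W$ has law $3g$ restricted to that residue class. Hence $S$ is obtained from the array $(V_{a,j})$ through a fixed channel, which does not depend on $t$, $J$ or the labels. The law of this array depends on the inputs only through $t$. This proves (a).

**Privacy.** Fix $t\in\mathcal K_y$ and condition on $\tau$. This determines $J$ and the labels, and makes the cells independent. Call $a$ *close* if $\|\tau_j-a_j\|<2w$ for all $j$. Taking $t'=t$ in (7) shows that every close cell has label $y$.

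Every other cell has a block $j$ with $\|\tau_j-a_j\|\ge2w$. By Lemma 4(b), replacing $V_{a,j}$ by an independent uniform word changes the law of the cell by at most $e^{-ck}$. The other $r-1$ shares are jointly uniform whatever the label. Therefore changing this cell's label to $y$ changes its law by at most $2e^{-ck}$.

Define $Q_y$ by the following experiment. Draw $\tau$ uniformly, give every cell the label $y$, generate (8), and apply the fixed channel. This experiment does not involve $t$, and
$$\mathsf{TV}(P_S,Q_y)\le2L^re^{-ck}. \tag{9}$$

**Recovery of the residues.** One received coordinate equals $\sum_{l=0}^DB^lW_l$, where $W_0$ is the receiver noise. To estimate $W_l\bmod3$, the cloud divides by $B^l$, rounds to the nearest integer, and reduces modulo 3.

Higher positions contribute multiples of 3. If $|W_{l'}|<(B/3)^{l-l'}$ for every $l'<l$, the lower positions contribute less than $\sum_{u\ge1}3^{-u}=\frac12$, and the estimate is correct. Thus the total number of wrong residues is at most $\sum_W\zeta(W)$, where
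$$\zeta(W)=\#\{u\ge1:(B/3)^u\le|W|\}.$$
The sum runs over the slot sums and the receiver noises of the nonempty channel uses. There are at most $2Rk$ such variables.

Given $J$ and the codewords, these variables are independent. They satisfy
$$\mathsf E(B/3)^{\zeta(W)}\le\mathsf E(1+|W|)\le C_1,$$
where $C_1$ does not depend on $B$, because the law (5) is at most $2g$. Markov's inequality gives
$$\Pr(\text{more than }\beta k\text{ wrong residues})\le(B/3)^{-\beta k}C_1^{2Rk}.$$
Choose the constant $B$ so that the right side is at most $e^{-k}$.

**Decision.** The cloud applies the decoder of Lemma 4 to every block. It takes the first cell with no erased block and outputs the sum of its shares. If there is no such cell, or the sum is not in $\mathcal Y$, it outputs a default value.

Except with probability $e^{-k}+Re^{-ck}$, at most $\beta k$ residues are wrong and the conclusion of Lemma 4(a) holds in every block. Some cell satisfies $\|\tau_j-a_j\|\le w$ for all $j$, and that cell has no erasure. Conversely, any cell without erasures is close and is decoded correctly. So the output is $y$.

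Since $k\ge cd\log M$, this bound and (9) prove (b).

## Appendix G: Proof of Lemma 5

Let $\phi_{i,y}$ be the characteristic function of $T^i$ given $Y=y$. The law $\Pi_y$ has a density $\pi_y\le(2\pi\sigma_{\rm c}^2)^{-d/2}$, and its characteristic function is
$$\Psi_y(\xi)=\Gamma(\xi)\prod_{i=1}^M\phi_{i,y}(\xi),\qquad\Gamma(\xi)=e^{-\sigma_{\rm c}^2|\xi|^2/2}.$$
By (2) and Cauchy–Schwarz,
$$\mathsf E\big[|S|\,\big|\,Y=y\big]\le C_2M\sqrt d. \tag{10}$$

**Proof of (a).** Accuracy makes $\Psi_y$ and $\Psi_{y'}$ nearly orthogonal. We show that privacy prevents the cancellation this requires.

Assume $\varepsilon\le1$ and take $x,y,x',y'$ as in (1). Let $\phi_i^*$ be the characteristic function of $T^i$ given $(X^i,Y)=(x,y)$. It is the same given $(x',y')$. The characteristic function of $\Pi^i_{x,y}$ is $\Gamma\phi^*_i\prod_{j\ne i}\phi_{j,y}$. Hence Lemma 1 gives, wherever $\Psi_y\neq0$,
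$$|\Psi_y|\,\Big|\frac{\phi_i^*}{\phi_{i,y}}-1\Big|\le\|\Pi^i_{x,y}-\Pi_y\|_1\le\eta:=C\sqrt\varepsilon .$$
The same bound holds for $y'$.

Suppose that both $|\Psi_y(\xi)|$ and $|\Psi_{y'}(\xi)|$ exceed $4M\eta$. Then $\phi_i^*/\phi_{i,y}$ and $\phi_i^*/\phi_{i,y'}$ are within $1/(4M)$ of 1. The argument of $\phi_{i,y}/\phi_{i,y'}$ is therefore at most $\pi/(4M)$ in absolute value. Multiplying over $i$ gives $\operatorname{Re}(\Psi_y\overline{\Psi_{y'}})\ge0$.

At every other frequency, $|\Psi_y\Psi_{y'}|\le4M\eta\Gamma$. So in all cases
$$\operatorname{Re}(\Psi_y\overline{\Psi_{y'}})\ge-4M\eta\,\Gamma. \tag{11}$$

On the cube $|\xi|_\infty\le1/(4C_2Md)$, inequality (10) shows that both characteristic functions are within $\frac14$ of 1. There the left side of (11) is at least $\frac12$. Integrating gives
$$\int\operatorname{Re}(\Psi_y\overline{\Psi_{y'}})\ge\tfrac12(2C_2Md)^{-d}-4M\eta\,(2\pi/\sigma_{\rm c}^2)^{d/2}. \tag{12}$$

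On the other hand, Plancherel's identity and the bound on the densities give
$$\int\Psi_y\overline{\Psi_{y'}}=(2\pi)^d\int\pi_y\pi_{y'}\le(2\pi/\sigma_{\rm c}^2)^{d/2}\big(\Pi_y(\hat Y\ne y)+\Pi_{y'}(\hat Y=y)\big). \tag{13}$$
The last factor is at most $C\varepsilon$. Comparing (12) and (13) yields
$$CM\sqrt\varepsilon\ge\big(c/(Md)\big)^d.$$
Since $d\le M$, we obtain $\varepsilon\ge M^{-Cd}$.

**Proof of (b).** The probability of a correct decision is at most $\max_y\Pr(Y=y)+\max_{y,y'}\mathsf{TV}(\Pi_y,\Pi_{y'})$. So (6) gives a pair $y,y'$ with $\mathsf{TV}(\Pi_y,\Pi_{y'})\ge\delta$.

Let $\chi$ be the maximum of $\int(dP_{y_2}/dP_{y_1})^2dP_{y_1}$ over $y_1,y_2\in\mathcal Y$. It is finite, because these laws are finite Gaussian mixtures with a common variance.

For a set $I$ of sensors and a complex function $u$ with $|u|\le1$, put $\bar u(z)=\mathsf E[u(S)\,|\,Z^I=z,Y=y]$. By Pinsker's inequality, the variance of $\bar u$ under $P_y^{\otimes I}$ is at most $2\mathsf I[Z^I;S|Y=y]\le C\Lambda$. Cauchy–Schwarz then gives
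$$\Big|\int\bar u\,dP_{y'}^{\otimes I}-\int\bar u\,dP_y^{\otimes I}\Big|\le C\chi^{|I|/2}\sqrt\Lambda. \tag{14}$$
Take $I$ to be all sensors and $u$ to be the indicator attaining the total variation distance. This gives $\delta\le C\chi^{M/2}\sqrt\Lambda$, so $\Lambda\ge e^{-CM}$ for large $M$ and every $d$.

Now take $I=\{i\}$ and $u(S)=e^{\mathrm i\langle\xi,S\rangle}$ in (14). We obtain
$$\Gamma\,|\phi_{i,y'}-\phi_{i,y}|\prod_{j\ne i}|\phi_{j,y}|\le\eta:=C\sqrt\Lambda .$$
If $|\Psi_y|>M\eta$, it follows that
$$|\Psi_{y'}-\Psi_y|\le|\Psi_y|\big((1+\eta/|\Psi_y|)^M-1\big)\le2M\eta .$$
By symmetry, the same holds if $|\Psi_{y'}|>M\eta$. It holds trivially if neither exceeds $M\eta$. The difference is also at most $2\Gamma$, and hence at most $2\sqrt{M\eta\Gamma}$. Fourier inversion gives
$$\sup|\pi_y-\pi_{y'}|\le2\sqrt{M\eta}\,(\pi\sigma_{\rm c}^2)^{-d/2}.$$

By (10), each of the two laws has mass at most $\delta/2$ outside the centered cube of side $4C_2M\sqrt d/\delta$. The integral of $|\pi_y-\pi_{y'}|$ over this cube is therefore at least $\delta$. Thus
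$$\delta\le2\sqrt{M\eta}\,(\pi\sigma_{\rm c}^2)^{-d/2}\big(4C_2M\sqrt d/\delta\big)^d .$$
For $d\le M$ and large $M\ge1/\delta$, this gives $\Lambda\ge M^{-Cd}$.

## Appendix H: Proofs of Theorems 3 and 4

**From total variation to leakage.** Apply Theorem 2 with inputs $b^i=b(Z^i)$, for a fixed map $b:\mathbb R\to\{0,1\}^r$. Suppose that
$$M^{-cd}+\max_y\Pr(t\notin\mathcal K_y\,|\,Y=y)\le\eta\le\tfrac14 .$$
We claim that
$$P_{\rm e}\le\eta,\qquad\Lambda\le2\eta r\log(M+1)+h_{\rm b}(2\eta), \tag{15}$$
where $h_{\rm b}$ is the binary entropy function. The first bound is immediate.

For the second, Theorem 2(a) gives $\Lambda=\mathsf I[t;S|Y]$. Condition on $Y=y$. The law $P_{t,S}$ is within $\eta$ of $P_t\otimes Q_y$, and hence within $2\eta$ of $P_t\otimes P_S$. So $\theta(S)=\mathsf{TV}(P_{t|S},P_t)$ has mean at most $2\eta$.

The average $t$ takes at most $(M+1)^r$ values. By Fano's inequality applied to a maximal coupling, the entropies of $P_t$ and $P_{t|S}$ differ by at most $\theta r\log(M+1)+h_{\rm b}(\theta)$. Averaging and using the concavity of $h_{\rm b}$ proves (15).

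**Proof of Theorem 3.** Take $r=1$ and $b(z)=\mathbf 1\{z\le0\}$. The means $\mathsf E[b(Z^i)|Y=y]$ are distinct. Let the $\mathcal K_y$ be disjoint closed intervals of positive length centered at these means. By Hoeffding's inequality, (15) applies with $\eta=M^{-cd}+2e^{-cM}$. Since $m\ge\log M$, the logarithmic factors in (15) are absorbed by decreasing $c$. This proves (a), and (3) then gives the upper bound in (c).

If $d\log M<M$, then $d\le M$, and the lower bounds in (b) and (c) are the bounds $M^{-Cd}$ of Lemma 5. Otherwise $m=M$. In that case, use $\Lambda\ge e^{-CM}$ from Lemma 5(b) and $P_{\rm e}\ge e^{-CM}$ from Lemma 1.

**Proof of Theorem 4.** Fix $E<E'<E^\star$. For $0<\alpha<1$, the integral $\int P^\alpha Q^{1-\alpha}$ is the infimum of the corresponding sums over finite partitions, and these sums decrease under refinement [15]. Taking a common refinement over all pairs, we obtain a partition of $\mathbb R$ into $r$ sets with the following property. For each $y\ne y'$, there is $\alpha\in(0,1)$ for which the quantized laws satisfy
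$$-\log\sum_{j=1}^r\tilde P_y(j)^\alpha\tilde P_{y'}(j)^{1-\alpha}>E'. \tag{16}$$

Let $b(z)$ be the indicator vector of the set containing $z$. Let $\mathcal K_y$ be the compact set of probability vectors $t$ with $\mathsf D[t\|\tilde P_y]\le E'$. By the log-sum inequality,
$$\alpha\mathsf D[t\|\tilde P_y]+(1-\alpha)\mathsf D[t\|\tilde P_{y'}]$$
is at least the left side of (16). Hence the sets $\mathcal K_y$ are disjoint.

The method of types [14] gives $\Pr(t\notin\mathcal K_y|Y=y)\le(M+1)^re^{-E'M}$. Let $c$ be the constant of Theorem 2 for these sets, and put $C_E=E'/c$. For $d\ge C_EM/\log M$, inequality (15) applies with $\eta=2(M+1)^re^{-E'M}$. It gives $P_{\rm e},\Lambda\le e^{-EM}$ for large $M$.

The first limit follows from this bound, (3) and Chernoff's lower bound on $P_{\rm e}$. The second follows from Theorem 3(c).
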